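# Where Classifier Features Find Nearest Neighbors: Retrieval Drift in Two-Layer Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer to unseen classes is usually scored by recall@1, the probability that the nearest feature vector carries the right label. We ask where this nearest neighbor lies. For a two-layer classifier after one gradient step in the proportional regime, we prove that it is systematically displaced. Over a polynomial range of step sizes, its coordinates along the learned directions are $\lambda$ times those of the query, where $\lambda$ depends only on the activation. For Shifted ReLU, $\lambda=\pi/(2\pi-2)$. We also obtain the limit of recall@1 for Gaussian unseen classes. After binary training, two well-separated unseen classes assigned to the same training class are both retrieved by Euclidean search if their train-unseen similarities differ by a factor above $\pi-1$. Below that factor one class is lost, and cosine search always loses one. Training can therefore lower recall@1 from 1 to chance. Multiplying the query feature by $2-2/\pi$ restores it.

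## 1. Introduction

A classifier is often reused as a feature extractor for classes it has never seen. The paper *How Classifiers Extract General Features for Downstream Tasks*, cited as [S], models this with a two-layer network trained for one step. The step plants a *spike* along a direction $\beta$. An unseen class with mean $\mu$ has *train-unseen similarity* $\beta^\top\mu$, whose sign *assigns* it to a training class. The theory of [S] concerns two expected inner products, *Cohesion* and *Separability*. Its experiments measure *recall@1*, which suffers when two unseen classes share an assignment.

This observation needs an explanation. Classes with similarities $t$ and $2t$ share an assignment, yet for large $t$ the spike places them far apart. A search that returned points near the query would not confuse them. This leads to our question:

> **Where, along the learned directions, does the nearest neighbor of an unseen input lie?**

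The answer is governed by the *drift factor*

$$\lambda\triangleq\frac{c_1^2}{\kappa},\qquad c_1\triangleq\mathbb E\,\sigma'(Z),\qquad \kappa\triangleq\mathbb E[Z\sigma(Z)\sigma'(Z)],\tag{1}$$

where $\sigma$ is the centered activation and $Z$ is standard Gaussian. The mechanism is as follows. Each neuron receives noise $Z$ and a small signal $h$. Its mean output is about $c_1h$, while its mean square grows by about $\kappa h^2$ after averaging over the sign of $h$. For a query with signal vector $h$, the squared distance to a candidate with signal $h'$ is thus about $\kappa\|h'\|^2-2c_1^2\langle h,h'\rangle$ plus a constant. The minimum is at $h'=\lambda h$.

Recall@1 depends on the extreme value of many similarities, so a calculation of means does not prove this. We decompose all the similarities simultaneously, at finite width and with the true gradient (section 3), and then analyze their maximum (section 4).

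Our contributions are the following:

- We locate the nearest neighbor and compute the limit of recall@1, for any fixed number of training classes.
- We determine when a shared assignment is harmful:
  - Euclidean search has a sharp threshold at the ratio $\pi-1$.
  - Cosine and inner product search keep one unseen class per training class after binary training.
  - Rescaling the query removes the effect.
- We couple polynomially many feature similarities to independent Gaussians, accurately enough to identify the largest.

### 1.1. Related Works

**Feature Learning in Two-Layer Networks** Ba et al. (2022), Moniri et al. (2024), Cui et al. (2024) and Demir & Dogan (2025) describe spectra and regression risks after one step. Young et al. (2026) show that the gradient remainder shifts the variance of each neuron, an effect that we also have to control. The closest works are [S] and Yoo et al. (2026), which analyze Cohesion and Separability and treat recall@1 empirically. Operator norm approximations of the feature matrix do not determine nearest neighbors. In particular, a linear model with independent noise of fixed strength has $c_1^2$ in place of $\kappa$, and so has no drift.

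**Nearest Neighbors in High Dimensions** Unequal noise levels are known to bias distance-based classifiers (Hall et al., 2005; Sorscher et al., 2022), and Chan & Hall (2009) correct this bias by scale adjustment. Hubness is a related effect (Radovanović et al., 2010). Our inputs all have the same noise level. The activation creates the inequality, and the resulting bias is an exact dilation.

**Geometry of Nonlinear Features** Liao & Couillet (2018) expand random feature kernels on Gaussian mixtures, and our computation of the mean similarity is of that type. Hehl et al. (2025) show that ReLU can reorder neighbors. Feng & Watanabe (2026) report gains from normalizing queries and candidates differently. Our coupling uses martingale embedding, as in Eldan et al. (2020).

## 2. Problem Statement

**Notations** $\|\cdot\|$ is the Euclidean or operator norm, and $C,c>0$ are constants. We write $Y\prec r$, or $Y=O_\prec(r)$, if for all $\varepsilon,D>0$ we have $\mathbb P(|Y|>d^\varepsilon r)\le d^{-D}$ for large $d$, uniformly in all indices.

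**Proportional Regime** The sample size $n$, input dimension $d$ and width $N$ diverge, with $n/d$ and $N/d$ converging in $(0,\infty)$.

**Training Data** The rows $\xi_l$ of $X\in\mathbb R^{n\times d}$ form $K$ classes of equal size, with $K$ fixed. For each pair $p$ of classes, $y_p\in\{0,\pm1\}^n$ equals $1$ on the first class, $-1$ on the second, and $0$ elsewhere. The spikes $\beta_p=X^\top y_p/n$ are the columns of $B$. Let $\Pi$ be the orthogonal projection onto their span.

**Network Structure** The columns $w_k$ of $W_0\in\mathbb R^{d\times N}$ are uniform on the unit sphere. The heads $a_p\sim\mathcal N(0,I_N/N)$ are the columns of $A$. All are independent. The feature is $F(x)=\sigma(W^\top x)$ and the outputs are $f_p=a_p^\top F/\sqrt N$.

**Optimization Problem** The first layer takes one step of size $\eta\ge0$:

$$\mathcal L=\frac1{2n}\sum_{p,l}|y_{pl}|\big(y_{pl}-f_p(\xi_l)\big)^2,\qquad W=W_0+\eta G,\qquad G=-\sqrt N\,\nabla\mathcal L(W_0).$$

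This is the normalization of Ba et al. (2022). At $\eta=1$ it produces the spike in Definition 3.4 of [S].

**Retrieval Problem** There are $L$ equally likely unseen classes $\mathcal N(\mu_b,I_d)$, with $L$ fixed. The means may depend on $X$ but not on the initialization. Draw independent samples $x_j=\mu_{b_j}+z_j$ for $0\le j\le M$, where $M\to\infty$ and $M\le d^C$. The *query* is $x_0$ and the other samples form the *gallery*. For fixed $\alpha\ge0$, let $J\in\{1,\dots,M\}$ maximize

$$S_j\triangleq\langle F(x_0),F(x_j)\rangle-\tfrac\alpha2\|F(x_j)\|^2 .$$

Recall@1 is $R_\alpha\triangleq\mathbb P(b_J=b_0)$. The case $\alpha=0$ is inner product search, and $\alpha=1$ is Euclidean search. Any $\alpha>0$ is Euclidean search with the query $F(x_0)/\alpha$.

**Assumption 2.1** (Activation Function). $\sigma$ is Lipschitz, $\mathbb E\sigma(Z)=0$, and $c_1,\kappa>0$.

For the Shifted ReLU $\max(z,0)-1/\sqrt{2\pi}$, we have $c_1=\frac12$ and $\kappa=\frac12-\frac1{2\pi}$, so $\lambda=\pi/(2\pi-2)\approx0.733$. The identity has $\lambda=1$, and erf has $\lambda=\sqrt5$.

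**Assumption 2.2** (Training Data). $X$ is deterministic, $\|X\|\le C\sqrt n$, and $\max_l|\|\xi_l\|-\sqrt d|\le C\log d$. Moreover $B\ne0$, and its nonzero singular values are at least $c$.

Gaussian training classes with identity covariance and bounded means satisfy this with probability tending to one.

## 3. Similarity Decomposition

This section reduces the similarities to a quadratic form plus independent noise.

**Gradient Decomposition** The first bound below is of the kind proved by Ba et al. (2022) and [S]. The second controls the lengths of the neurons, whose changes could otherwise compete with the spike. The proof is in Appendix C.

**Theorem 3.1** (Gradient Remainder). *Write $G=c_1BA^\top+E$, and let $e_k$ be the columns of $E$. Then $\|E\|\prec d^{-1/2}$ and $\|(w_k^\top e_k)_{k\le N}\|\prec d^{-1/2}$.*

**Definition 3.2** (Trained Metric and Signal). Put

$$\Sigma\triangleq\tfrac NdI+\eta^2c_1^2BB^\top,\qquad s_j\triangleq\mu_{b_j}+\Pi z_j,\qquad Q(s,s')\triangleq c_1^2\,s^\top\Sigma s'-\tfrac{\alpha\kappa}2\,s'^\top\Sigma s',$$

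$$v\triangleq(\mathbb E\sigma(Z)^2)^2+\tfrac{\alpha^2}4\operatorname{Var}(\sigma(Z)^2)+\tfrac Nd\big(c_1^4+\tfrac12\alpha^2\kappa^2\big).$$

The scales of the signal are $\bar\mu\triangleq1+\max_b\|\mu_b\|$, $\rho\triangleq(1+\eta)\bar\mu$ and $\delta\triangleq\rho/\sqrt d$.

*Condition* 3.3. For some fixed $\epsilon_0>0$, $\delta\le d^{-\epsilon_0}$. We impose this from now on, except in Proposition 4.7.

**Theorem 3.4** (Decomposition of Similarities). *On an extension of the probability space there are i.i.d. standard Gaussians $g_1,\dots,g_M$, independent of the initialization, of $x_0$ and of $(b_j,s_j)_{j\ge0}$, such that*

$$S_j=-\tfrac\alpha2C_W+Q(s_0,s_j)+\sqrt{Nv}\,g_j+O_\prec\big(\sqrt\delta\,(\rho^2+\sqrt d)\big).\tag{2}$$

*Here $C_W$ depends only on the weights. After multiplication by a positive factor common to all $j$, the cosine similarities satisfy (2) with $\alpha=0$.*

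The proof is in Appendix D. By the last sentence, every result below for $\alpha=0$ also holds for cosine search.

## 4. Retrieval Analysis

The proofs for this section are in Appendix E. Put $\theta\triangleq\sqrt{2\log M/(Nv)}$.

### 4.1. Location of the Neighbor and Recall@1

**Theorem 4.1** (Retrieval Drift). *Let $\alpha>0$, $\bar\mu=O(1)$ and $\eta\gg(d/\log M)^{1/4}$. Then*

$$\Big\|\Pi x_J-\frac\lambda\alpha\,\Pi x_0\Big\|\to0\quad\text{in probability.}$$

With Shifted ReLU, the Euclidean neighbor is therefore about 27% closer than the query to every boundary $\beta_p^\top x=0$. No gallery of polynomial size repairs this.

**Theorem 4.2** (Recall@1). *Suppose that (i) $\theta\rho^2=O(1)$, or that (ii) $\alpha>0$ and $\bar\mu=O(1)$. Define*

$$H\triangleq\theta\Sigma\,(I+\alpha\kappa\theta\,\Pi\Sigma)^{-1},\qquad T_b(s)\triangleq c_1^2\,s^\top H\mu_b-\tfrac{\alpha\kappa}2\,\mu_b^\top H\mu_b .$$

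*Then*

$$R_\alpha=\frac1L\sum_{b=1}^L\mathbb E_{s\sim\mathcal N(\mu_b,\Pi)}\frac{e^{T_b(s)}}{\sum_{b'}e^{T_{b'}(s)}}+o(1).\tag{3}$$

For bounded means and $\eta\ll(d/\log M)^{1/4}$, we have $H\to0$, so recall@1 stays at chance. Case (i) also covers the step $\eta=1$ of [S] with means of order $(d/\log M)^{1/4}$.

### 4.2. Assignment Analysis

For two overlapping classes, formula (3) separates the effect of their distance from that of their position.

**Corollary 4.3** (Overlapping Classes). *Let $K=L=2$, $\alpha>0$ and $\bar\mu=O(1)$. Suppose that the two values $\beta^\top\mu_b/\|\beta\|$ converge to $u\pm D/2$ with $D>0$, and that $\alpha\kappa c_1^2\theta\eta^2\|\beta\|^2\to\gamma\in(0,\infty]$. With $\Lambda$ standard logistic and independent of $Z$,*

$$R_\alpha\to\frac12+\frac12\,\mathbb P\left(\Big|Z+\frac{\alpha(1+1/\gamma)}{\lambda D}\Lambda-\Big(\frac\alpha\lambda-1\Big)u\Big|\le\frac D2\right).\tag{4}$$

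The classes share an assignment when $|u|>D/2$. If $\alpha\ne\lambda$, the limit decreases to $1/2$ as $|u|$ grows with $D$ fixed. If $\alpha=\lambda$, it does not depend on $u$.

For well-separated classes the outcome is deterministic. As in [S], Cohesion $\mathrm{Coh}_b$ is $\mathbb E\langle F(x),F(x')\rangle$ for independent samples of class $b$. Separability $\mathrm{Sep}_{bb'}$ is minus this expectation for samples of classes $b$ and $b'$.

**Theorem 4.4** (Separated Classes). *Suppose that $\bar\mu\ge d^{\epsilon_0}$, $\rho\ge d^{1/4+\epsilon_0}$, and $\mu_b^\top\Sigma\mu_{b'}/\rho^2\to\Gamma_{bb'}$. With probability tending to one, a query of class $b$ retrieves a class $b'$ that maximizes $2\lambda\Gamma_{bb'}-\alpha\Gamma_{b'b'}$. In this comparison, $b$ strictly beats $b'$ if and only if*

$$\lim\rho^{-2}\big[(2\lambda-\alpha)\,\mathrm{Coh}_b+\alpha\,\mathrm{Coh}_{b'}+2\lambda\,\mathrm{Sep}_{bb'}\big]>0.\tag{5}$$

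Thus (5) is the combination of the criteria of [S] that decides retrieval.

**Corollary 4.5** (The Ratio $\pi-1$). *In Theorem 4.4, take Shifted ReLU, $K=2$ and $\eta\to\infty$. Suppose that $\beta^\top\mu_b/\bar\mu\to t_b$, with the $t_b$ distinct and nonzero.*

1. *If no ratio $t_b/t_{b'}$ equals $\pi-1$, then*
$$R_1\to\tfrac1L\,\#\{b:\ \text{no } b' \text{ satisfies } 1<t_b/t_{b'}<\pi-1\}.$$
2. *$R_0\to\frac1L\,\#\{\operatorname{sgn}t_b: b\le L\}$, which counts the training classes that receive an assignment.*
3. *$R_\lambda\to1$. This is Euclidean search with the query feature multiplied by $2-2/\pi$.*

**Corollary 4.6** (From Perfect to Chance). *For Shifted ReLU, $K=2$ and every $L$, there are unseen classes on which Euclidean, inner product and cosine recall@1 all tend to $1$ at initialization and to $1/L$ after a step of size $d^{0.1}$. On the same trained features, $R_\lambda\to1$.*

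In this example the trained features still distinguish the classes. The entire loss comes from the way they are compared.

### 4.3. Maximal Step Size

When $\eta\asymp\sqrt d$, neurons move by a constant amount and Condition 3.3 fails. The inward drift persists.

**Proposition 4.7** (Persistence of Drift). *Take Shifted ReLU, $K=2$, $\alpha=1$, $\bar\mu=O(1)$ and $d^{1/4+\epsilon_0}\le\eta\le C\sqrt d$. There is a continuous $\Delta:(0,\infty)\to(0,\infty)$, independent of $d$, such that with probability tending to one*

$$\operatorname{sgn}(\beta^\top x_0)\,\beta^\top(x_0-x_J)\ge\Delta(|\beta^\top x_0|).$$

## 5. Relation to Experiments

We report no new experiments. In [S], inner product and cosine recall@1 follow similar trends (Expr. II, III), and removing classes with a shared assignment helps (Expr. VII). These findings agree with Theorem 3.4 and Corollary 4.5. The agreement is only qualitative, since the synthetic training means in [S] have norm of order $\sqrt d$ and its image models are deep.

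## 6. Conclusion

Euclidean search in one-step classifier features returns a dilated copy of the query along the learned directions. The dilation is a ratio of two Gaussian moments of the activation. It makes recall@1 depend on where unseen classes sit relative to the training boundaries, and for ReLU it yields the threshold $\pi-1$. Under Condition 3.3, one scalar applied to the query cancels it.

## A. Limitations and Future Work

The unseen classes are isotropic Gaussians, the training inputs have nearly equal norms, and $K$ and $L$ are fixed. At $\eta\asymp\sqrt d$ we prove the direction of the drift for binary ReLU classifiers, but we do not compute its value. We make no claim about deep or fully trained networks.

## B. Standard Facts

Bounds of the form $\prec$ survive products and maxima over polynomially many indices. For variables with polynomially bounded moments, they also hold in every $L^q$ up to a factor $d^\varepsilon$. They can then be averaged, or integrated over a parameter by Minkowski's inequality.

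We use Gaussian concentration for Lipschitz functions, Bernstein's inequality and the norm bound for Gaussian matrices (Vershynin, 2018), together with three further facts.

*Fact* B.1 (Diaconis & Freedman, 1987). For $w$ uniform on $\mathbb S^{d-1}$, two coordinates of $\sqrt d\,w$ are within $C/d$ of $\mathcal N(0,I_2)$ in total variation.

*Fact* B.2 (Tropp, 2012, Theorem 1.1). If $u_k\in\mathbb R^n$ are independent and $\|u_k\|^2\le r$, then $\mathbb P(\|\sum u_ku_k^\top\|\ge t)\le n2^{-t/r}$ for $t\ge2e\|\sum\mathbb Eu_ku_k^\top\|$.

*Fact* B.3 (Dambis–Dubins–Schwarz; Revuz & Yor, 1999, Chapter V). A continuous martingale $Y$ with $Y_0=0$ can be written, on an extended space, as $Y_t=\mathsf w(\langle Y\rangle_t)$ with $\mathsf w$ a standard Brownian motion.

## C. Proof of Theorem 3.1

**Lemma C.1.** *If $\varphi$ is measurable, $|\varphi(u)|\le C(1+|u|)$ and $\mathbb E\varphi(Z)=0$, then $\|\varphi(XW_0)\|\prec\sqrt d$.*

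*Proof.* Outside an event of superpolynomially small probability, we may replace $\varphi$ by $\tilde\varphi(u)=\varphi(u)\mathbf 1_{|u|\le\log d}$. The columns are then independent, with squared norms at most $Cn\log^2d$. By Fact B.2 it suffices to show

$$\|\mathbb E\,\tilde\varphi(Xw)\tilde\varphi(Xw)^\top\|\prec1.$$

By Fact B.1, taking $w\sim\mathcal N(0,I/d)$ instead changes each entry by $O(\log^2d/d)$, and hence the norm by $O(\log^2d)$.

For Gaussian $w$, the law of $\xi_l^\top w$ is within $O(\log d/\sqrt d)$ of $\mathcal N(0,1)$ in total variation. Therefore $\|\mathbb E\tilde\varphi(Xw)\|\prec1$. Let $P$ be the correlation matrix of $Xw$, so that $\|P\|\le C$. The Hermite expansion gives

$$\operatorname{Cov}\tilde\varphi(Xw)=\sum_{k\ge1}D_kP^{\circ k}D_k,$$

where $P^{\circ k}$ is the entrywise power, the $D_k$ are diagonal, and $\sum_kD_k^2$ is the diagonal matrix of variances. The Schur product theorem, applied to $\|P\|I-P$ and $P^{\circ(k-1)}$, gives $P^{\circ k}\preceq\|P\|I$. The covariance thus has norm $O(\log^2d)$. ∎

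*Proof of Theorem 3.1.* Let $\sigma'_\perp=\sigma'-c_1$, and let $\hat f_{pl}=|y_{pl}|f_p(\xi_l)$ at initialization. Given $W_0$, the output $f_p(\xi_l)$ is a centered Gaussian with variance $\|\sigma(W_0^\top\xi_l)\|^2/N^2\prec1/d$. Hence $\|\hat f_p\|_\infty\prec d^{-1/2}$. Also $\|a_p\|_\infty\prec d^{-1/2}$. Differentiating the loss gives

$$E=\frac1n\sum_pX^\top\big[\operatorname{diag}(y_p)\,\sigma'_\perp(XW_0)-\operatorname{diag}(\hat f_p)\,\sigma'(XW_0)\big]\operatorname{diag}(a_p).\tag{6}$$

The bracket has norm $O_\prec(\sqrt d)$, by Lemma C.1 and the bound $\|\sigma'(XW_0)\|\le C\sqrt{nN}$. This proves the first claim.

Put $\chi(u)=u\sigma'_\perp(u)-\mathbb E[Z\sigma'_\perp(Z)]$ and $\chi_1(u)=u\sigma'(u)$. Since $\mathbf 1^\top y_p=0$,

$$(w_k^\top e_k)_k=\frac1n\sum_p\operatorname{diag}(a_p)\big[\chi(XW_0)^\top y_p-\chi_1(XW_0)^\top\hat f_p\big].$$

This bracket has norm $O_\prec(d)$, by Lemma C.1 and the bounds $\|\chi_1(XW_0)\|\prec d$ and $\|\hat f_p\|\prec1$. The second claim follows. ∎

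## D. Proof of Theorem 3.4

Put $V=W_0+\eta E$ and $U=(I-\Pi)W=(I-\Pi)V$, with columns $V_k$ and $U_k$. Let $\tau_k=\|U_k\|$, $\zeta_j=(I-\Pi)z_j$ and $h_j=W^\top s_j$. Then

$$W^\top x_j=U^\top\zeta_j+h_j .$$

The $\zeta_j$ are independent standard Gaussians in $\ker\Pi$. They are independent of the initialization and of all $(b_j,s_j)$.

**Lemma D.1** (Lengths and signals). *We have $\|V\|\prec1$, $\|\tau-\mathbf 1\|_\infty\prec\delta$ and $\|\tau-\mathbf 1\|\prec1+\rho\delta$. Let $s,s'$ be independent of the initialization, with norms $O_\prec(\bar\mu)$. Then $h=W^\top s$ and $h'=W^\top s'$ satisfy*

$$\|h\|_\infty\prec\delta,\qquad\|h\|+|\mathbf 1^\top h|\prec\rho,\qquad\langle h,h'\rangle=s^\top\Sigma s'+O_\prec(\rho\delta).$$

*Proof.* The first two bounds follow from $\|W_0\|\prec1$, $\eta\|E\|\prec\delta$ and $\|\Pi w_k\|\prec d^{-1/2}$. For the third, use

$$\tau_k^2-1=2\eta\,w_k^\top e_k+\eta^2\|e_k\|^2-\|\Pi V_k\|^2.\tag{7}$$

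As vectors in $k$, the three terms have norms $O_\prec(\delta)$, $O_\prec(\rho\delta)$ and $O_\prec(1)$. Here we used Theorem 3.1 and $\sum_k\|\Pi V_k\|^2\le K\|V\|^2$.

Next, $h=(W_0^\top s+\eta c_1AB^\top s)+\eta E^\top s$, and the last term has norm $O_\prec(\delta)$. Given $s$ and $s'$, the first term has i.i.d. centered coordinates with sub-Gaussian norm $O_\prec(\delta)$. Its expected inner product with the corresponding term for $s'$ is $s^\top\Sigma s'$. Sub-Gaussian tail bounds and Bernstein's inequality finish the proof. ∎

For $i=1,2$, let $m_i(\tau,h)=\mathbb E\,\sigma(\tau Z+h)^i$. These functions are smooth for $\tau>0$, and Gaussian integration by parts gives

$$m_1(1,0)=0,\qquad\partial_hm_1(1,0)=c_1,\qquad\partial_h^2m_2(1,0)=2\kappa.$$

Let $\mathbf m_i(s)$ be the vector with entries $m_i(\tau_k,(W^\top s)_k)$. Let $\mathcal F$ be generated by the initialization, $x_0$ and all $(b_j,s_j)$. Then $\mathbb E[S_j\mid\mathcal F]=\bar S(s_j)$, where

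$$\bar S(s)\triangleq\langle F(x_0),\mathbf m_1(s)\rangle-\tfrac\alpha2\mathbf 1^\top\mathbf m_2(s).$$

**Lemma D.2** (Conditional mean). *With $C_W=\sum_km_2(\tau_k,0)$,*

$$\bar S(s_j)=-\tfrac\alpha2C_W+Q(s_0,s_j)+O_\prec(\rho+\rho^2\delta).$$

*If $\bar\mu=O(1)$, then also $\bar S(s_j)-\bar S(\Pi x_j)\prec\rho$.*

*Proof.* Taylor expansion at $(1,0)$ and Lemma D.1 give

$$\|\mathbf m_1(s_j)-c_1h_j\|\prec1+\rho\delta,\qquad\|\mathbf m_1(s_j)\|\prec\rho.$$

For a vector $u$ determined by the initialization and the signals, Gaussian concentration in $\zeta_0$ gives

$$\langle F(x_0)-\mathbf m_1(s_0),u\rangle\prec\|u\|.\tag{8}$$

Taking $u=\mathbf m_1(s_j)$ yields $\langle F(x_0),\mathbf m_1(s_j)\rangle=c_1^2\langle h_0,h_j\rangle+O_\prec(\rho+\rho^2\delta)$. A second Taylor expansion gives

$$\mathbf 1^\top\mathbf m_2(s_j)=C_W+\partial_hm_2(1,0)\,\mathbf 1^\top h_j+\kappa\|h_j\|^2+O_\prec\big(\|\tau-\mathbf 1\|\|h_j\|+\|h_j\|_\infty\|h_j\|^2\big).$$

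Lemma D.1 now proves the first claim.

For the second, $u=W^\top(s_j-\Pi x_j)=U^\top\mu_{b_j}$ has $\|u\|\prec1$ and $|\mathbf 1^\top u|\prec\rho$. Passing from $s_j$ to $\Pi x_j$ changes $\mathbf m_1$ by $O_\prec(1)$ in norm. By (8), its inner product with $F(x_0)$ changes by $O_\prec(\rho)$. By the mean value theorem, $\mathbf 1^\top\mathbf m_2$ changes by

$$O_\prec\big(|\mathbf 1^\top u|+(\|\tau-\mathbf 1\|+\|h_j\|+\|u\|)\|u\|\big)=O_\prec(\rho).\qquad∎$$

**Lemma D.3** (Gaussian coupling). *There are i.i.d. standard Gaussians $g_j$, independent of $\mathcal F$, with $S_j=\bar S(s_j)+\sqrt{Nv}\,g_j+O_\prec(\sqrt{d\delta})$.*

*Proof.* **Martingale representation.** Realize $\zeta_j$ as the endpoint of a Brownian motion $\zeta(t)$, $t\in[0,1]$, in $\ker\Pi$, independently for each $j\ge1$. Define

$$\Phi(u,u')=\sigma(u)\sigma(u')-\tfrac\alpha2\sigma(u')^2,\qquad\Psi_t(u,u',\tau)=\mathbb E\,\partial_2\Phi(u,u'+\tau\sqrt{1-t}\,Z).$$

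Itô's formula for the heat semigroup gives

$$S_j-\bar S(s_j)=\int_0^1\langle U\psi_t,d\zeta(t)\rangle,\qquad\psi_t=\Psi_t\big(W^\top x_0,\ U^\top\zeta(t)+h_j,\ \tau\big),$$

with $\Psi_t$ applied entrywise. The quadratic variation is $\Theta=\int_0^1\|U\psi_t\|^2dt$.

For $\tau\in[\frac12,2]$ we have $|\Psi_t|\le C(1+|u|+|u'|)$. The local Lipschitz constant of $\Psi_t$ is at most $C(1+|u|+|u'|)/\sqrt{1-t}$. In $u$ this holds because $\sigma$ is Lipschitz. In $(u',\tau)$ it follows by differentiating the Gaussian density.

**Reduction to a Gaussian matrix.** Write the $w_k$ as normalized standard Gaussian vectors. Let $\Omega$ have as columns the projections of these Gaussian vectors onto $\ker\Pi$. Then $\|U-\Omega/\sqrt d\|\prec\delta$.

Fix $t\in(0,1)$, and let $o_1,o_2$ be the Gram–Schmidt basis of $\zeta_0,\zeta(t)$. It is independent of $\Omega$, and

$$\|\zeta_0-\sqrt d\,o_1\|+\|\zeta(t)-\sqrt{td}\,o_2\|\prec1.$$

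The vectors $Y=\Omega^\top o_1$ and $Y'=\Omega^\top o_2$ are independent standard Gaussians in $\mathbb R^N$. The three arguments of $\psi_t$ are within $O_\prec(\rho)$ in norm of $Y$, $\sqrt t\,Y'$ and $\mathbf 1$. All these vectors have entries $O_\prec(1)$. So $\bar\psi=\Psi_t(Y,\sqrt t\,Y',\mathbf 1)$ satisfies $\|\psi_t-\bar\psi\|\prec\rho/\sqrt{1-t}$. Both vectors have norm $O_\prec(\sqrt d)$, and therefore

$$\|U\psi_t\|^2=\tfrac1d\|\Omega\bar\psi\|^2+O_\prec\big(d\delta/\sqrt{1-t}\big).\tag{9}$$

**Quadratic variation.** Decomposing along $o_1$, $o_2$ and their complement gives

$$\|\Omega\bar\psi\|^2=\langle Y,\bar\psi\rangle^2+\langle Y',\bar\psi\rangle^2+\|\bar\psi\|^2\chi^2,$$

where $\chi^2$ is chi-squared with $d-O(1)$ degrees of freedom. The triples $(Y_k,Y'_k,\bar\psi_k)$ are i.i.d. and sub-Gaussian, uniformly in $t$. Since $\mathbb E\sigma(Z)=0$, we have $\mathbb EY_1\bar\psi_1=c_1^2$ and $\mathbb EY'_1\bar\psi_1=-\alpha\kappa\sqrt t$. Bernstein's inequality gives

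$$\tfrac1d\|\Omega\bar\psi\|^2=N\,\mathbb E\bar\psi_1^2+\tfrac{N^2}d(c_1^4+\alpha^2\kappa^2t)+O_\prec(\sqrt d).$$

By the one-dimensional Itô isometry,

$$\int_0^1\mathbb E\bar\psi_1^2\,dt=\mathbb E\operatorname{Var}\big(\Phi(Y_1,Z)\mid Y_1\big)=(\mathbb E\sigma(Z)^2)^2+\tfrac{\alpha^2}4\operatorname{Var}(\sigma(Z)^2).$$

The error in (9) is integrable in $t$, so $\Theta=Nv+O_\prec(d\delta)$.

**Time change.** Apply Fact B.3 conditionally on $\mathcal F$, with independent extensions for different $j$. This gives $S_j-\bar S(s_j)=\mathsf w_j(\Theta)$, where given $\mathcal F$ the $\mathsf w_j$ are independent standard Brownian motions. Set $g_j=\mathsf w_j(Nv)/\sqrt{Nv}$. The Brownian maximal inequality on an interval of length $d^{1+\varepsilon}\delta$ around $Nv$ gives $\mathsf w_j(\Theta)-\mathsf w_j(Nv)\prec\sqrt{d\delta}$. ∎

*Proof of Theorem 3.4.* Since $\rho=\delta\sqrt d$, Lemmas D.2 and D.3 give (2).

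As in the last proof, each $W^\top x_j$ is within $O_\prec(\rho)$ of a standard Gaussian vector. Hence $\|F(x_j)\|=\sqrt{N\mathbb E\sigma(Z)^2}\,(1+O_\prec(\delta))$. For $\alpha=0$, (2) gives $S_j\prec\rho^2+\sqrt d$. Multiplying $S_j$ by $\sqrt{N\mathbb E\sigma(Z)^2}/\|F(x_j)\|$ therefore changes it by $O_\prec(\delta(\rho^2+\sqrt d))$. This proves the cosine statement. ∎

## E. Proofs of the Retrieval Analysis

Let $\ell=\sqrt{2\log M}$, so that $\theta\sqrt{Nv}=\ell$. Let $\phi$ be the standard Gaussian density. We begin with two standard kinds of estimate for Gaussian maxima.

**Lemma E.1** (Gap). *For real numbers $u_1,\dots,u_M$ and $t\in(0,1]$, the two largest values of $u_j+g_j$ are within $t$ of each other with probability at most $t(2+2\sqrt{\log M})+1/M$.*

*Proof.* Condition on all the Gaussians except $g_j$. Then $j$ wins when $g_j$ exceeds some level $y$. The Gaussian hazard rate at $y$ is at most $1+\max(y,0)$. For $y\le2\sqrt{\log M}$ this gives

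$$\mathbb P(y<g_j\le y+t)\le t\big(2+2\sqrt{\log M}\big)\,\mathbb P(g_j>y).$$

For larger $y$ the left side is at most $M^{-2}$. Average, and sum over $j$. ∎

**Lemma E.2** (Gumbel argmax). *Let $(b_j,q_j)_{j\le M}$ be i.i.d. and independent of the $g_j$, with a law that may depend on $M$. Suppose that $q_1$ is tight and $\mathbb Ee^{2q_1}\le C$. If $J^*$ maximizes $q_j+\ell g_j$, then*

$$\mathbb P(b_{J^*}=b)=\frac{\mathbb E[e^{q_1}\mathbf 1_{b_1=b}]}{\mathbb Ee^{q_1}}+o(1).$$

*Proof.* Choose $u>0$ with $M\phi(u)=\ell$. Then $u<\ell$ and $u/\ell\to1$. For $Y_j=q_j+\ell(g_j-u)$,

$$M\,\mathbb P(Y_1>y\mid b_1,q_1)=\int_{y-q_1}^\infty e^{-ru/\ell-r^2/(2\ell^2)}\,dr.$$

This converges to $e^{q_1-y}$ locally uniformly in $q_1$, and it is at most $2(1+e^{q_1-y})$. By uniform integrability, $M\,\mathbb P(Y_1>y,\,b_1=b)=e^{-y}\,\mathbb E[e^{q_1}\mathbf 1_{b_1=b}]+o(1)$.

Pass to a subsequence on which $\mathbb E[e^{q_1}\mathbf 1_{b_1=b}]\to\mathcal Z_b$ for every $b$. Tightness gives $\sum_b\mathcal Z_b>0$. The joint distribution function of the classwise maxima of the $Y_j$ tends to $\prod_b\exp(-\mathcal Z_be^{-y_b})$. These are independent Gumbel variables, equal to $-\infty$ when $\mathcal Z_b=0$. Class $b$ has the largest with probability $\mathcal Z_b/\sum_{b'}\mathcal Z_{b'}$. ∎

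*Proof of Theorem 4.1.* The hypothesis says that $\theta\eta^2\to\infty$. By tightness we may restrict $\|\Pi x_0\|$ to a bounded set. Put $r_j=\Pi x_j-(\lambda/\alpha)\Pi x_0$. Since $\Sigma$ commutes with $\Pi$ and the means are bounded, completing the square gives

$$Q(s_0,s_j)=C(s_0)-\tfrac{\alpha\kappa}2\,r_j^\top\Sigma r_j+O(1),\qquad c\eta^2\|r_j\|^2\le r_j^\top\Sigma r_j\le C\eta^2\|r_j\|^2.$$

Fix $\varepsilon>0$ and let $\mathcal I=\{j:\|r_j\|\le c'\varepsilon\}$. For small $c'$, every value of $Q$ on $\mathcal I$ exceeds every value on $\{j:\|r_j\|>\varepsilon\}$ by at least $c\varepsilon^2\eta^2$.

With probability tending to one, $\mathcal I$ contains a fixed positive fraction of the gallery. It is independent of the $g_j$. The Gumbel limit for Gaussian maxima therefore gives

$$\sqrt{Nv}\,\big(\max_jg_j-\max_{j\in\mathcal I}g_j\big)=O_{\mathbb P}(\sqrt{Nv}/\ell)=O_{\mathbb P}(1/\theta)=o_{\mathbb P}(\eta^2).$$

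The error in (2) is also $o_{\mathbb P}(\eta^2)$, because $\rho\asymp\eta$ and $\sqrt d=o(\ell\eta^2)$. So the element of $\mathcal I$ with the largest $g_j$ beats every $j$ with $\|r_j\|>\varepsilon$. ∎

*Proof of Theorem 4.2.* **Case (i).** Here $\rho^2=O(\sqrt d)$, so the error in (2) is polynomially smaller than $\sqrt{Nv}$. By Lemma E.1, with probability tending to one $J$ equals the maximizer of $q_j+\ell g_j$, where $q_j=\theta Q(s_0,s_j)$.

Condition on $(b_0,s_0)$, with $\|\Pi z_0\|$ in a bounded set. Since $\theta\|\Sigma\|\bar\mu^2=O(1)$,

$$-C(1+\|\Pi z_j\|)^2\le q_j\le C(1+\|\Pi z_j\|).$$

Lemma E.2 thus applies along every such sequence $s_0$, and hence uniformly. The weight of class $b$ is $\mathbb E_{s'\sim\mathcal N(\mu_b,\Pi)}e^{\theta Q(s_0,s')}$. Diagonalize $\Sigma$ and $\Pi$ together. On $\ker\Pi$ the vector $s'$ is deterministic. On the range of $\Pi$, use the scalar identity

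$$\mathbb E\,e^{r(\mu+Z)-r'(\mu+Z)^2/2}=C(r,r')\exp\frac{r\mu-r'\mu^2/2}{1+r'}\qquad(r'\ge0).$$

The weight is $e^{T_b(s_0)}$ times a factor independent of $b$. This proves (3).

**Case (ii).** Passing to subsequences and using case (i), we may assume $\theta\eta^2\to\infty$. Then $\|H-\Pi/(\alpha\kappa)\|\to0$. By Lemma D.3 and the second part of Lemma D.2,

$$S_j=\bar S(\Pi x_j)+\sqrt{Nv}\,g_j+O_\prec(\sqrt{d\delta}).$$

By Lemma E.1, with probability tending to one $J$ equals the maximizer $J^*$ of the first two terms. This index is determined by the initialization, $x_0$ and $(\Pi x_j,g_j)_{j\ge1}$. Given these variables and $b_0$, Bayes' rule shows that $b_{J^*}=b$ with probability proportional to

$$\exp\big(\mu_b^\top\Pi x_{J^*}-\tfrac12\|\Pi\mu_b\|^2\big).$$

By Theorem 4.1 the exponent is $T_b(s_0)+o_{\mathbb P}(1)$. Bounded convergence gives (3). ∎

*Proof of Corollary 4.3.* Put $\omega=1/(1+1/\gamma)$. Then $\alpha\kappa H=\omega\Pi+o(1)$. With $t=\beta^\top s/\|\beta\|$,

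$$T_1(s)-T_2(s)=\omega D(\lambda t/\alpha-u)+o_{\mathbb P}(1).$$

The limiting softmax selects class 1 with the probability that $t+\alpha\Lambda/(\omega\lambda D)>\alpha u/\lambda$. For the two classes, $t$ converges in law to $u\pm D/2+Z$. Let $Y$ be the expression inside the absolute value in (4). The two success probabilities are $\mathbb P(Y>-D/2)$ and $\mathbb P(Y<D/2)$, and their average is (4). ∎

*Proof of Theorem 4.4.* Since $\|\Pi z_j\|\prec1$, replacing each $s_j$ by $\mu_{b_j}$ changes $Q$ by $O_\prec(\rho^2/\bar\mu)$. The noise and the error in (2) are also polynomially smaller than $\rho^2$. So, uniformly in $j$,

$$\rho^{-2}\big(S_j+\tfrac\alpha2C_W\big)=\tfrac\kappa2\big(2\lambda\Gamma_{b_0b_j}-\alpha\Gamma_{b_jb_j}\big)+o_{\mathbb P}(1).$$

Every class occurs in the gallery with probability tending to one, which proves the first claim. Taking expectations in (2) with $\alpha=0$, given the labels, yields $\mathrm{Coh}_b/\rho^2\to c_1^2\Gamma_{bb}$ and $\mathrm{Sep}_{bb'}/\rho^2\to-c_1^2\Gamma_{bb'}$. This gives (5). ∎

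*Proof of Corollary 4.5.* Here $\Gamma_{bb'}=c_1^2t_bt_{b'}$. For $\alpha=0$, a query retrieves the outermost class of its own sign, which is claim 2. For $\alpha>0$, it retrieves the class whose $t_{b'}$ is nearest to $\lambda t_b/\alpha$. Taking $\alpha=\lambda$ gives claim 3.

For $\alpha=1$, the value $t_{b'}$ is nearer than $t_b$ to $\lambda t_b$ exactly when $2\lambda-1<t_{b'}/t_b<1$. Since $2\lambda-1=1/(\pi-1)$, claim 1 follows. ∎

*Proof of Corollary 4.6.* Choose distinct $u_b\in[\frac12,1]$ and a unit vector $o\perp\beta$. Set

$$\mu_b=d^{0.3}\Big(u_b\,\beta/\|\beta\|+\sqrt{1-u_b^2}\;o\Big).$$

At $\eta=0$, $\Gamma$ is the Gram matrix of distinct vectors of equal length. Theorem 4.4 then gives $R_\alpha\to1$ for every $\alpha$.

At $\eta=d^{0.1}$ we have $\rho\asymp d^{0.4}$. Along any subsequence on which $\|\beta\|$ converges, the $t_b$ are positive and proportional to the $u_b$. All their ratios are at most $2<\pi-1$. By Corollary 4.5, $R_0$ and $R_1$ tend to $1/L$, while $R_\lambda\to1$. ∎

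*Proof of Proposition 4.7.* **Limiting distance.** Put $t_j=\beta^\top x_j$, $\hat a=\sqrt N\,a$ and $\bar\eta=c_1\eta/\sqrt N\le C$. By (6),

$$e_k=a_k\big(\mathsf e(w_k)+O_\prec(d^{-1/2})\big),\qquad\mathsf e(w)\triangleq\tfrac1nX^\top\operatorname{diag}(y)\,\sigma'_\perp(Xw),$$

with the error measured in norm and $\|\mathsf e(w)\|\le C$. Let $\bar\tau_k^2=1+\eta^2a_k^2\|\mathsf e(w_k)\|^2$. We still have $\|V\|\prec1$. So (7) and Theorem 3.1 give

$$\|\tau-\bar\tau\|\prec1,\qquad\|h_j-\bar\eta\,t_j\hat a\|\prec1.$$

The distance $\|F(x_0)-F(x_j)\|$ is $O_\prec(1)$-Lipschitz in $(\zeta_0,\zeta_j)$. It is therefore within $O_\prec(1)$ of its root mean square over these variables. By the triangle inequality in $L^2$, replacing $\tau$ by $\bar\tau$ and each $h_j$ by $\bar\eta t_j\hat a$ changes that root mean square by $O_\prec(1)$. Given $t_0$ and $t_j$, its square is then a sum of $N$ i.i.d. sub-exponential terms. Hence

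$$\|F(x_0)-F(x_j)\|^2=N\mathcal D(t_0,t_j)+O_\prec(\sqrt d),\tag{10}$$

$$\mathcal D(t,t')\triangleq\mathbb E\big(\sigma(\bar\tau_1Z+\bar\eta\hat a_1t)-\sigma(\bar\tau_1Z'+\bar\eta\hat a_1t')\big)^2,$$

where $Z,Z'$ are independent standard Gaussians.

**Slope at the query.** Write $\max(u,0)=(u+|u|)/2$. The cross term vanishes by symmetry under a change of sign of $(\hat a_1,Z,Z')$. With $\nu(u)=\mathbb E|Z+u|$ and $r=\bar\eta|\hat a_1|/\bar\tau_1$,

$$\mathcal D(t,t')=C(t)+\tfrac12\,\mathbb E\,\bar\tau_1^2\big[r^2t'^2-r^2tt'-\nu(rt)\nu(rt')\big].$$

Since $\nu$ is positive and convex, $\partial_{t'}^2\mathcal D\le\bar\eta^2$.

Let $\omega(u)=1-\nu(u)\nu'(u)/u$, extended continuously by $\omega(0)=1-2/\pi$. This function is positive. Indeed, for $u>0$ and $Y=Z+u$,

$$u\,\omega(u)=\operatorname{Cov}(|Y|,\operatorname{sgn}Y)=\operatorname{Cov}\big(|Y|,\tanh(u|Y|)\big)>0.$$

For $t'\ge t>0$, monotonicity of $\nu$ on $[0,\infty)$ now gives

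$$\partial_{t'}\mathcal D(t,t')\ge\tfrac12\bar\eta^2t'\,\mathbb E[\hat a_1^2\,\omega(rt')]>0.$$

When $|\hat a_1|\le1$ we have $r\le C$. So the slope at $t'=t$ is at least $8\bar\eta^2\Delta(t)$, where

$$\Delta(t)\triangleq\tfrac t{16}\,\mathbb E[Z^2\mathbf 1_{|Z|\le1}]\min_{[0,Ct]}\omega.$$

**Location of the minimum.** By the bound on the second derivative, the slope is at least $4\bar\eta^2\Delta$ on $[t-4\Delta,t]$. Thus $\mathcal D(t,t')$, for every $t'\ge t-\Delta$, exceeds all values on $[t-4\Delta,t-2\Delta]$ by at least $4\bar\eta^2\Delta^2$.

This last interval contains some $t_j$ with probability tending to one, uniformly for $t=t_0$ in compact subsets of $(0,\infty)$. The gap dominates the error in (10), because $N\bar\eta^2\asymp\eta^2\ge d^{1/2+2\epsilon_0}$. Hence $t_J<t_0-\Delta(t_0)$. Negative $t_0$ is symmetric. Finally, $|t_0|$ is tight in $(0,\infty)$, because $c\le\|\beta\|\le C$ and the means are bounded. ∎
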